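# High-Dimensional Probabilistic Inverse Optimal Transport

Claude

*Autonomous unpublished manuscript*

## Abstract

An entropic optimal coupling fixes its $m\times n$ cost matrix only up to $m+n-1$ row and column potentials. Probabilistic inverse optimal transport handles this ambiguity with a prior, but existing theory describes only the support of the posterior. We study large matrices drawn from the symmetric Dirichlet prior with parameter $0<\alpha<2$, which includes the uniform prior. One coupling then recovers the cost with root mean square error of exact order $n^{-1/\alpha}$ per entry, without any structural constraint. We identify the non-Gaussian limit of the posterior of an entry, the sharp Bayes risk, and the exact price of predicting a missing entry. We also give a linear-time algorithm whose risk is arbitrarily close to the Bayes risk, even when the posterior is not log-concave. The proofs rest on a balance law: each unknown potential costs $1/\alpha$ nats.

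## 1. Introduction

Inverse optimal transport (IOT) asks which cost produced an observed coupling. Adding $u_i+v_j$ to the cost leaves the coupling unchanged, so most methods restrict the cost to a structured family. Chiu, Wang and Shafto (2022) proposed to use a generic prior instead, and called the approach probabilistic IOT (PIOT). They showed that the posterior lives on the affine space of costs with the observed cross ratios, and they sampled it by MCMC.

This leaves the central statistical question open. Does a generic prior locate the cost inside that affine space, and how well? We answer it for their Dirichlet prior on the whole cost matrix.

Our contributions are:

1. the contraction rate, the limiting posterior of an entry, and the sharp Bayes risk (Theorem 3.3);
2. a closed formula for the loss in predicting a missing entry (Theorem 3.6);
3. a balance law, which shows that inference on a tree is as good as inference from the whole matrix (Propositions 3.7 and 3.8);
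4. a linear-time estimator that approaches the Bayes risk (Theorem 4.2).

**Notation.** Throughout, $0<\alpha<2$ and $m,n\to\infty$ with $m/n\to\gamma\in(0,\infty)$. A *line* is a row or a column. We write $e=(m,n)$ for the last entry, $Y_{-e}$ for a matrix without that entry, and
$$V=\{(u_i+v_j)_{ij}\},\qquad V_0=\Big\{Z\in V:\sum_{ij} Z_{ij}=0\Big\}.$$
For $x>0$ put
$$g(x)=\frac{x^{\alpha-1}}{\Gamma(\alpha)},\qquad H(x)=\frac{x^\alpha}{\Gamma(\alpha+1)},\qquad g_s(x)=g(x)e^{-x/s}.$$
All three vanish for $x\le0$, and $g_\infty=g$. The $p$-th absolute central moment of a law $\nu$ is $m_p(\nu)$. Laws on $\mathbb R$ are compared in the Wasserstein distance $W_2$. Constants in $\lesssim$ depend only on $\alpha$ and $\gamma$.

## 2. Background and Related Work

**Entropy regularized optimal transport.** Fix positive marginals and a known $\lambda>0$. The optimal coupling $T$ of a cost $C$ is the unique positive diagonal scaling of $e^{-\lambda C}$ with these marginals (Sinkhorn, 1964; Cuturi, 2013). Thus $-\lambda^{-1}\log T\in C+V$, and observing $T$ is equivalent to observing the coset $C+V$. Our results hold for every choice of marginals and $\lambda$.

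**The Dirichlet prior.** Under the prior $\mathbf P_1$, the matrix $C/(\alpha mn)$ is Dirichlet$(\alpha,\dots,\alpha)$. This normalization makes the entries of order one, and any other can be absorbed into $\lambda$. The posterior has density proportional to $\prod c_{ij}^{\alpha-1}$ on the positive part of $C+V_0$.

**Related Work.** Recovery of costs has been studied under low-rank, metric, Toeplitz, symmetry and sparsity assumptions (Dupuy et al., 2019; Li et al., 2019; Stuart and Wolfram, 2020; Ma et al., 2020; Andrade et al., 2024). Recent guarantees concern bilinear or feature-based costs (Peyré et al., 2026; Dong et al., 2026). Observing several entropic couplings does not remove the ambiguity $V$ (Bao et al., 2026). To our knowledge, no contraction theorem was available for the unstructured posterior.

For a fixed number of parameters, the rate $n^{-1/\alpha}$ and Poisson limit experiments are classical in non-regular estimation (Ibragimov and Has'minskii, 1981; Chernozhukov and Hong, 2004). Here the number of parameters grows, and uncertainty about the columns enters the limit for each row.

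Our tree is a relative of the Poisson weighted infinite tree of Aldous (2001). Local limits of posteriors also occur for planted matchings (Fan et al., 2026). We borrow three ideas:

- differentiating mutual information in a channel parameter (Guo et al., 2005; Méasson et al., 2008);
- comparing ordered experiments through one information functional (Abbe et al., 2021);
- refining a rough global estimate by a local rule (Mossel et al., 2016).

The new ingredient is that homogeneity of $g$ fixes the value of the functional, without our having to solve the tree recursion.

## 3. The Posterior of a Large Cost Matrix

All proofs are in Appendix A. We first define the limit object.

**Definition 3.1.** Let $\pi=(\pi_r,\pi_c)$ be two laws with finite fourth moments, and put $\gamma_r=1$, $\gamma_c=\gamma$. The *potential tree* has vertices of types $r$ and $c$, each carrying a real potential.

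A root of type $\tau$ has a potential drawn from $\pi_\tau$. A vertex of type $\tau$ with potential $\theta$ has children of the other type $\bar\tau$. Their potentials $\theta'$ and edge labels $y$ form a Poisson process with intensity
$$\gamma_\tau\, g(y-\theta-\theta')\,\pi_{\bar\tau}(d\theta')\,dy .$$
Given their potentials, the children reproduce independently.

Only the tree and its labels are observed. Let $\rho_r,\rho_c$ be the posteriors of the root potentials in two independent trees, one of each root type. Set $\nu^\pi=\rho_r*\rho_c$. Write $\nu^\sigma$ when $\pi_r=\pi_c=N(0,\sigma^2)$.

**Remark 3.2.** These posteriors obey belief propagation. Suppose the children of the root have labels $y_j$ and subtree posteriors $\rho_j$. By the Poisson likelihood formula and martingale convergence, $\rho_\tau$ is the limit as $R\to\infty$ of the normalization of
$$\pi_\tau(d\theta)\,e^{-\gamma_\tau (H*\pi_{\bar\tau})(R-\theta)}\prod_{y_j\le R}(g*\rho_j)(y_j-\theta).$$

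### 3.1. Complete observation

Let $\Pi_n$ be the conditional law of $n^{1/\alpha}(\mathbb E[c_e\mid T]-c_e)$ given $T$.

**Theorem 3.3.** *Let $C\sim\mathbf P_1$. There is a random centered law $\nu^*$, whose distribution depends only on $\alpha$ and $\gamma$, with the following properties.*

*(i) As $\sigma\to\infty$, the centered version of $\nu^\sigma$ converges in distribution to $\nu^*$, and*
$$\kappa:=\mathbb E\operatorname{Var}(\nu^*)=\lim_{\sigma\to\infty}\mathbb E\operatorname{Var}(\nu^\sigma)\in(0,\infty).$$

*(ii) $\Pi_n$ converges in distribution to $\nu^*$, and*
$$\frac1{mn}\,\mathbb E\big\|C-\mathbb E[C\mid T]\big\|_F^2=(\kappa+o(1))\,n^{-2/\alpha}.$$

*(iii) For some $c>0$ and all $x>0$, $\ \mathbb E\,\nu^*(|z|\ge x)\ge\frac14e^{-cx^\alpha}$. In particular, the limiting error of the posterior mean is not Gaussian.*

**Example 3.4.** For $\alpha=1$ the posterior is uniform on a polytope of dimension $m+n-2$. A uniform point of this polytope differs from the true cost by $(\sqrt{2\kappa}+o(1))/n$ per entry in root mean square. The entries themselves have mean one.

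**Remark 3.5.** Centering the rows and columns of $-\lambda^{-1}\log T$ and adding $\alpha$ gives error of order $n^{-1/2}$. The posterior is polynomially more accurate for every $\alpha<2$. For $\alpha>2$ the Gamma density has finite Fisher information, and the two-point argument used for (iii) shows that $n^{-1/2}$ cannot be improved.

### 3.2. Incomplete observation

Suppose $t_{mn}$ is missing. Predicting it amounts to predicting the cross ratio $t_{11}t_{mn}/(t_{1n}t_{m1})$. Let $P$ be the conditional law of this ratio given all cross ratios that avoid $e$. Let $P^\circ$ be its conditional law given all the true costs other than $c_e$.

Here we let the total cost be random, since otherwise those costs would determine $c_e$. Independent Gamma entries give the Dirichlet prior with an independent Gamma total.

**Theorem 3.6.** *If the $c_{ij}$ are independent Gamma$(\alpha,1)$, then*
$$\mathbb E\,\mathrm{KL}(P^\circ\,\|\,P)=\frac{1+o(1)}{\alpha}\Big(\frac1m+\frac1n\Big).$$

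This is asymptotically $1/\alpha$ times the number of potentials divided by the number of entries. In a regular parametric model the corresponding factor is $1/2$.

### 3.3. The balance law

Let $D(a,b)=a\log(a/b)-a+b$. For $s\in[1,\infty]$ define
$$J_s(\nu)=\int\!\!\int D\big(g_s(y-z),\,(g_s*\nu)(y)\big)\,\nu(dz)\,dy. \tag{1}$$
This functional is translation invariant. Put
$$J=J_\infty,\qquad J_*=\frac{1+1/\gamma}{\alpha}.$$

For a finite matrix we always take $s=n^{1/\alpha}$. Then $f=g_s/n$ is the Gamma density with shape $\alpha$ and scale $s$. Moreover, $J_s(\nu)/n$ is the mutual information between $Z\sim\nu$ and $Z$ plus independent noise with density $f$.

**Gaussian potentials.** Let $G$ have independent entries with density $f$. Let $\theta=(u,v)$ be an independent $N(0,\sigma^2I)$ vector on one of the spaces
$$\Theta_0=\Big\{\sum u_i=\sum v_j=0\Big\},\qquad \Theta_1=\mathbb R^{m+n}.$$
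Put $Z_{ij}=u_i+v_j$ and $Y=G+Z$. Let $\nu_n^\sigma$ be the law of $Z_e$ given $Y_{-e}$. PIOT corresponds to $\sigma\to\infty$ at fixed $n$.

**Proposition 3.7.** *For either space, uniformly in $\sigma\ge1$,*
$$|\mathbb E J_s(\nu_n^\sigma)-J_*|\lesssim\sigma^{-2}+o(1).$$

**Proposition 3.8.** *For every $\pi$, we have $\mathbb E\,m_4(\nu^\pi)\lesssim1$ and $\mathbb E J(\nu^\pi)\le J_*$.*

More information can only decrease $\mathbb EJ_s$, and the matrix locally contains the tree. The two propositions therefore leave almost no room for information beyond the tree. The same comparison gives a bound that is uniform in $\pi$.

**Corollary 3.9.** *For every $\pi$, $\ \mathbb E\operatorname{Var}(\nu^\pi)\le\kappa$.*

## 4. Algorithm

**A pilot estimate.** Reserve the first $\lfloor\eta m\rfloor$ rows and $\lfloor\eta n\rfloor$ columns, and let $\mathcal R$ be the rectangle formed by the other lines. The pilot alternates between growing blocks of reserved rows and columns. At each step it subtracts the current estimates and takes a fixed order statistic in each new line. Appendix A.2 gives the construction.

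**Proposition 4.1.** *Fix $0<\eta<1/4$. For large $n$ there is an estimator $\hat Z_{ij}=\hat u_i+\hat v_j$ on $\mathcal R$, computed in $O(mn)$ operations from the entries of $Y=G+Z$ outside $\mathcal R$. For every $Z\in V$, its error is the same function of the entries of $G$ outside $\mathcal R$. It satisfies $\mathbb E(Z_{ij}-\hat Z_{ij})^4=O_\eta(1)$.*

**Classes.** Regard a matrix as a bipartite graph labelled by its entries. For an integer $t\ge1$, the *$t$-view* of a line is its ball of radius $t$ in the graph of edges with label at most $t$, with labels rounded down to multiples of $2^{-t}$.

Enumerate the countably many events "the $t$-view is isomorphic to a given finite rooted labelled graph". The *$N$-class* of a line records which of the first $N$ events occur. These finite partitions are nested. On the potential tree they generate all the observations.

**Local averaging.** Fix $\psi\in C_c^\infty(\mathbb R)$ with $\int\psi g=0$ and $\int\psi'g=1$. It exists because the distributions $g$ and $g'$ are linearly independent. Put $\psi_L(y)=L^{1-\alpha}\psi(y/L)$.

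> **Algorithm 1.** Input: $T,\lambda,\alpha$ and parameters $\eta,N,L$.
>
> 1. Draw $\zeta\sim\mathrm{Gamma}(\alpha mn,1)/(\alpha mn)$. If $|\zeta-1|>n^{-1/2}$, output $0$. Otherwise set $Y=-(\zeta s/\lambda)\log T$.
> 2. Run the pilot and set $W=Y-\hat Z$ on $\mathcal R$.
> 3. Hold out each entry of $\mathcal R$ independently with probability $\eta$. Compute the $N$-classes from the other entries of $W$.
> 4. For each row class $A$ and column class $A'$, set
> $$\hat z_{AA'}=\frac{n}{\eta|A||A'|}\sum_{(i,j)\in A\times A'\text{ held out}}\psi_L(W_{ij}).$$
> 5. Output $\hat c_{ij}=(W_{ij}-\hat z_{AA'})/(\zeta s)$ on $A\times A'$.
>
> Run steps 2–5 with three disjoint choices of reserved lines. Every entry lies in at least one of the three rectangles. Use the first such run.

**Theorem 4.2.** *For every $\varepsilon>0$ there are $\eta,N,L$ such that Algorithm 1 uses $O(mn)$ arithmetic operations and, for $C\sim\mathbf P_1$,*
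$$\limsup_{n\to\infty}\ \frac{n^{2/\alpha}}{mn}\,\mathbb E\|\hat C-C\|_F^2\le\kappa+\varepsilon .$$

By Theorem 3.3, no estimator achieves a constant below $\kappa$.

## 5. Conclusion

A Dirichlet prior with $\alpha<2$ resolves the row and column ambiguity of IOT at the rate $n^{-1/\alpha}$. The posterior of an entry has a limit described by a tree, and its risk can be approached in linear time.

The results assume that the cost is drawn from the prior, that $\alpha$ and $\lambda$ are known, and that the observed entries are exact. The constant $\kappa$ is characterized by the tree, and we have no closed form for it. Noisy couplings and the critical value $\alpha=2$ are not treated.

## Appendix A. Lemmas and Proofs

### A.1. The functional $J_s$

**Lemma A.1.**

*(a) $J_s(\nu)\lesssim1+m_3(\nu)$. For each $M$, the map $(s,\nu)\mapsto J_s(\nu)$ is continuous on $[1,\infty]\times\mathcal K_M$, where $\mathcal K_M=\{\nu:\int z^4d\nu\le M\}$.*

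*(b) Let $\nu_{\mathcal G},\nu_{\mathcal F}$ be conditional laws of a variable $Z$ given $\sigma$-fields $\mathcal G\subset\mathcal F$, with $\mathbb E\,m_4(\nu_{\mathcal G})\le M$. Then $\mathbb EJ_s(\nu_{\mathcal G})-\mathbb EJ_s(\nu_{\mathcal F})\ge0$. For each $\varepsilon>0$ there is $\eta(M,\varepsilon)>0$, independent of $s$, such that a difference at most $\eta$ implies $\mathbb E\,W_2^2(\nu_{\mathcal G},\nu_{\mathcal F})\le\varepsilon$.*

*(c) $\int(\sqrt{g_s(y)}-\sqrt{g_s(y-z)})^2dy\lesssim|z|^\alpha$.*

The set $\mathcal K_M$ is compact, and weak and $W_2$ convergence agree on it.

*Proof.* For $y>2|z|$, the inequality $D(a,b)\le\frac12\max(a,b)\log^2(a/b)$ gives
$$D(g_s(y-z),g_s(y))\lesssim y^{\alpha-1}e^{-y/(2s)}z^2(y^{-1}+s^{-1})^2\lesssim z^2y^{\alpha-3}. \tag{2}$$
Part (c) follows, because $(\sqrt a-\sqrt b)^2\le D(a,b)$ and the range $y\le2|z|$ contributes $O(|z|^\alpha)$.

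(a) The inner integral in (1) can only increase if $(g_s*\nu)(y)$ is replaced by another number $w(y)$. Take $w=g_s$ for $y>1$ and $w=y^{-2}$ for $y<-1$. Use (2) when $y>2|z|$, and $D(a,b)\le a\log_+(a/b)+b$ otherwise. For $R\ge1$ this gives
$$\int_{|y|>R}D(g_s(y-z),w(y))\,dy\lesssim z^2R^{\alpha-2}+R^{-1}+|z|^3\mathbf 1_{|z|>R/2}.$$
So the contribution of $|y|>R$ tends to zero uniformly on $[1,\infty]\times\mathcal K_M$.

Fix $p\in(1,2)$ with $p(1-\alpha)<1$. The map $(s,z)\mapsto g_s(\cdot-z)\in L^p[-R,R]$ is continuous, with norm $O_R(1+|z|)$. The functional $\mathcal E(\phi)=\int_{-R}^R\phi\log\phi$ is continuous on nonnegative $L^p$ functions and is $O_R(1+\|\phi\|_p^p)$. The contribution of $[-R,R]$ equals
$$\int\mathcal E(g_s(\cdot-z))\,\nu(dz)-\mathcal E(g_s*\nu),$$
so it is continuous. Taking $R=1$ and centering $\nu$ gives the bound.

(b) Subtract $\mathbb E[Z\mid\mathcal G]$ from $Z$. Both laws now have expected fourth moment at most $M$. Since $\nu_{\mathcal G}=\mathbb E[\nu_{\mathcal F}\mid\mathcal G]$, the difference equals
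$$\mathbb E\int D(g_s*\nu_{\mathcal F},\,g_s*\nu_{\mathcal G})\ \ge\ \mathbb E\int\big(\sqrt{g_s*\nu_{\mathcal F}}-\sqrt{g_s*\nu_{\mathcal G}}\big)^2 .$$

The function $g_s*\nu$ determines $\nu$. For finite $s$, this holds because the Gamma characteristic function has no zeros. For $s=\infty$, convolution with $x_+^{1-\alpha}/\Gamma(2-\alpha)$ produces $\int(y-z)_+\nu(dz)$, which determines $\nu$.

By the $L^p$ continuity above, the last integral is lower semicontinuous in $s$ and the two laws. It therefore has a positive minimum over $s\in[1,\infty]$ and pairs in $\mathcal K_{M'}$ with $W_2^2\ge\varepsilon/2$. Take $M'$ large and then $\eta$ small. Markov's inequality makes $\mathbb P(W_2^2\ge\varepsilon/2)$ as small as we wish. Since $\mathbb EW_2^4\le16M$, the claim follows. ∎

### A.2. The pilot

**Lemma A.2.** *For each $r\ge4$ there is an integer $k$ such that the following holds for large $n$. Let $1\le\delta\le sn^{-1/3}$ and $\ell=\ell(\delta)=\lceil kn/H(5\delta)\rceil$. Let $b_1,\dots,b_\ell$ be numbers with $\ell^{-1}\sum b_j^4\le\delta^4$. Let $Q$ be the $k$-th smallest of $G_j+b_j$, where the $G_j$ are independent with density $f$. Then*
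$$\|Q-y_*\|_r\le\delta/4$$
*for a deterministic $y_*$ with $0\le y_*\lesssim\delta$.*

*The same holds for the $k$-th smallest point of a Poisson process with intensity $k(g*\mu)/H(5\delta)$, for any $\delta>0$ and any law $\mu$ with $\int b^4d\mu\le\delta^4$.*

*Proof.* Let $\Phi(x)$ be the average of $5^{-\alpha}(x-b/\delta)_+^\alpha$ over the $b_j$, or over $\mu$. A fraction at least $15/16$ has $|b|\le2\delta$. The moment assumption gives
$$\Phi(4)\le1,\qquad \Phi(x)\ge\tfrac{15}{16}\,5^{-\alpha}(x-2)_+^\alpha,\qquad \Phi(-x)\le x^{-2}\quad(x\ge1).$$
Hence $\Phi(x_*)=1$ for some $4\le x_*\lesssim1$. The terms with $|b|\le2\delta$ show that $\Phi$ increases at rate $\gtrsim1$ on $[x_*-1,x_*+1]$.

The number of points below $x\delta$ is Poisson or a sum of independent Bernoulli variables. Call its mean $\mathsf m(x)$. In the Poisson case $\mathsf m=k\Phi$. In the finite case $\max|b_j|\le\ell^{1/4}\delta=o(s)$, so for large $n$:

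- $\mathsf m(x)=(1+o(1))k\Phi(x)$ for bounded $x$;
- $\mathsf m(x)\le2k\Phi(x)$ for all $x$;
- $\mathsf m(x)\ge e^{-2}k\Phi(x)$ for $x\le s/\delta$.

Chebyshev's inequality gives $\mathbb P(|Q/\delta-x_*|>\varepsilon)\lesssim1/(k\varepsilon^2)$ for fixed $\varepsilon<1$ and large $n$. For $x$ above a constant, the usual binomial and Poisson tail bounds give
$$\mathbb P(Q\le-x\delta)\le(2e/x^2)^k,\qquad \mathbb P(Q>x\delta)\le e^{-ckx^\alpha}.$$
In the finite case the second bound holds up to $x=s/\delta\ge n^{1/3}$. The event $Q>s$ contributes $o(1)$ to every moment, because $Q\le\max_j(G_j+b_j)$.

Thus $\|Q/\delta\|_{2r}$ is bounded independently of $k\ge2r$, once $n$ is large. Take $k$ large and $y_*=x_*\delta$. ∎

**Proof of Proposition 4.1.** Fix a large $r$, and take $k$ from Lemma A.2. Put $\delta_t=2^{-t}sn^{-1/3}$ for $0\le t\le t_*$, where $t_*$ is the last index with $\delta_t\ge\delta_*$. Put $\delta_{t_*+1}=\delta_{t_*}$.

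If the constant $\delta_*=\delta_*(\eta)\ge1$ is large, then $\sum_t\ell(\delta_t)\le\eta\min(m,n)/2$. Choose disjoint blocks $B_0,\dots,B_{t_*+1}$ of reserved lines, alternately columns and rows, with $|B_t|=\ell(\delta_t)$.

For $j\in B_0$, let $\hat v_j$ be the average of $Y_{ij}$ over $\lfloor\eta m/3\rfloor$ further reserved rows. Up to a common shift, the errors are independent with $L^r$ norm $O(sn^{-1/2})\le\delta_0/4$.

To estimate a new row $i$ from a column block $B_t$, let $\hat u_i$ be the $k$-th smallest of $Y_{ij}-\hat v_j$ over $j\in B_t$. Columns are estimated from row blocks in the same way. Estimate $B_{t+1}$ from $B_t$ for each $t\le t_*$. Finally, estimate each unreserved line from whichever of $B_{t_*},B_{t_*+1}$ has the opposite kind. No entry is read twice, and no entry of $\mathcal R$ is read.

Suppose $v_j-\hat v_j=c+b_j$ on $B_t$. Call the block *good* if the average of $b_j^4$ is at most $\delta_t^4$. In that case
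$$u_i-\hat u_i=-(c+y_*)-(Q_i-y_*),$$
where the variables $Q_i-y_*$ are conditionally independent with $L^r$ norm at most $\delta_t/4\le\delta_{t+1}/2$. Every block has $\gtrsim n^{\alpha/3}$ lines. Rosenthal's inequality, applied to the fourth powers, shows that all blocks are good except with probability $O(n^{-\alpha r/24}\log n)$.

The common shifts have opposite signs for rows and columns. So $Z_{ij}-\hat Z_{ij}$ does not depend on $Z$. If all blocks are good, it is the sum of one term $-y_*$ and two terms $-(Q-y_*)$, each of size $O(\delta_*)$ in $L^4$.

In all cases it is at most $2\max G$ in absolute value. Indeed, say $i$ is estimated from $B_{t_*+1}$. For the selected $j'\in B_{t_*+1}$ we have $Z_{ij'}-\hat Z_{ij'}=-G_{ij'}$. The lines $j$ and $j'$ are estimated from the same block, so their errors differ by at most $\max G$. For large $r$, the exceptional event therefore contributes $o(1)$ to the fourth moment. ∎

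The pilot does not read $e$, and the $L^4$ error of a conditional mean is at most twice that of any estimator. Taking $\eta=1/5$, we obtain, uniformly in $\sigma$ and large $n$,
$$\mathbb E\,m_4(\nu_n^\sigma)\lesssim1,\qquad \mathbb E\,m_4\big(\mathrm{Law}(Z_e\mid Y)\big)\lesssim1. \tag{3}$$

### A.3. The balance law for matrices

**Proof of Proposition 3.7.** Let $d$ be the dimension of $\theta$, and put $\hat\theta=\mathbb E[\theta\mid Y]$. Let $p$ be the density of $Y$, and set
$$I(t)=I(\theta;Z+e^tG),\qquad \iota=\log\frac{\prod f(G_{ij})}{p(Y)}.$$
The variable $\iota$ has all moments. This follows from $\mathbb Ee^{-\iota}\le1$ and from $\mathbb E[\phi(Y)/p(Y)]\le1$, where $\phi$ is a product of Cauchy densities. The same holds for the analogous variable $\iota_{-e}$ built from $Y_{-e}$.

*Step 1: scaling the noise.* The likelihood ratio of $e^tG$ with respect to $G$ is
$$\Lambda_t=\prod_{ij}\exp\big(-\alpha t+(1-e^{-t})G_{ij}/s\big).$$
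We have $I(t)\ge\mathbb E[\iota\Lambda_t]$, with equality at $t=0$. Indeed, the difference is the expected KL divergence between the posteriors at $t$ and at $0$ (Barber and Agakov, 2003). By dominated convergence, for either sign of $t$,
$$I(t)\ge I(0)-t\mathcal D+o(t),\qquad \mathcal D=\sum_{ij}\mathbb E\big[\iota\,(\alpha-G_{ij}/s)\big]. \tag{4}$$

Scaling the noise by $e^t$ is equivalent to replacing $\sigma$ by $e^{-t}\sigma$. For $t<0$, the wider prior is the law of $\theta+\theta'$ with $\theta'$ an independent Gaussian. The chain rule and data processing give
$$I(t)-I(0)\le I(\theta';\theta+\theta')=d|t|.$$
With (4), this gives $\mathcal D\le d$.

For $t>0$, split off from $\theta$ an independent Gaussian summand $\theta'$ of variance $b\sigma^2$, where $b=1-e^{-2t}$. Then $I(0)-I(t)=I(\theta';Y)$ and $\mathbb E[\theta'\mid Y]=b\hat\theta$. The Gaussian maximum entropy bound yields
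$$I(0)-I(t)\ge-\frac d2\log\Big(1-\frac{b\,\mathbb E|\hat\theta|^2}{d\sigma^2}\Big)\ge\frac{b\,\mathbb E|\hat\theta|^2}{2\sigma^2}.$$
Hence $\mathcal D\ge d-\mathbb E|\theta-\hat\theta|^2/\sigma^2$.

By (3) and symmetry, the centered parts of $u$ and $v$ contribute $O(n)$ to $\mathbb E|\theta-\hat\theta|^2$. The two means contribute at most $2\sigma^2$. Therefore
$$\mathcal D=m+n+O(1+n/\sigma^2). \tag{5}$$

*Step 2: one entry.* Write $\nu=\nu_n^\sigma$ and $q=f*\nu$. Then $\iota=\iota_{-e}+\log(f(G_e)/q(Y_e))$, and $\iota_{-e}$ is independent of $G_e$.

Let $G_+$ have the Gamma density $f_+(x)=xf(x)/(\alpha s)$, of shape $\alpha+1$. By symmetry among the entries,
$$\mathcal D=\alpha m\,\mathbb E\big[J_s(\nu)+nK(\nu)\big],\qquad K(\nu)=\mathbb E\log\frac{q(X+G_+)}{f(G_+)}, \tag{6}$$
where $X\sim\nu$ and $\nu$ is held fixed in the definition of $K$.

Let $X'$ be an independent copy of $X$. From $\log x\le x-1$,
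$$K(\nu)\le\frac{\mathbb E(G_e+X'-X)_+}{\alpha s}-1=\frac{\mathbb E(X-X'-G_e)_+}{\alpha s}\lesssim\frac{m_{\alpha+1}(\nu)}{ns}.$$
In the other direction, data processing gives
$$-K(\nu)=I(X;X+G_+)-\mathrm{KL}(f_+\|f)+\mathrm{KL}(f_+*\nu\,\|\,f*\nu)\le I(X;X+G_+).$$
Choose $\beta$ with $\alpha<\beta<\min(2,\alpha+1)$. The variable $G_+$ has an independent Gamma summand of shape $\beta$ and scale $s$. Lemma A.1(a), with $\beta$ in place of $\alpha$, gives $I(X;X+G_+)\lesssim s^{-\beta}(1+m_3(\nu))$.

Since $n=s^\alpha$, these bounds and (3) show that $n\,\mathbb E|K(\nu)|\to0$ uniformly in $\sigma$. Now combine (5) and (6). ∎

### A.4. The balance law for trees

We use the Mecke formula (Last and Penrose, 2017). For a Poisson process $\Xi$ with intensity $\Lambda$, it states that
$$\mathbb E\sum_{x\in\Xi}F(x,\Xi-\delta_x)=\int\mathbb EF(x,\Xi)\,\Lambda(dx).$$
If $U$ is the compensated integral of $\phi\in L^2(\Lambda)$, it implies
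$$\mathbb E[F(\Xi)U]=\int\phi(x)\,\mathbb E[F(\Xi+\delta_x)-F(\Xi)]\,\Lambda(dx) \tag{7}$$
whenever $F\in L^2(\mathbb P)$ and the increment belongs to $L^2(\mathbb P\otimes\Lambda)$.

**Proof of Proposition 3.8.**

*Step 1: moments.* Let $\delta_\tau<\infty$ be the $L^4$ error of the posterior mean at a root of type $\tau$. From the label of each child, subtract the child's posterior mean given its own subtree. The resulting points are the root potential plus a Poisson process with intensity $\gamma_\tau\,g*\mu$, where $\int b^4d\mu=\delta_{\bar\tau}^4$.

Take $k$ from Lemma A.2 with $r=4$. Choose $\delta_*$ with $k/H(5\delta_*)\le\min(1,\gamma)$. Thin the process and apply the lemma with $\delta=\max(\delta_{\bar\tau},\delta_*)$. This estimates the root potential with $L^4$ error at most $\delta/4$. Hence
$$\delta_\tau\le\tfrac12\max(\delta_{\bar\tau},\delta_*)$$
for both types. So $\delta_r,\delta_c\le\delta_*$, which proves the moment bound.

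*Step 2: smoothing.* Add an independent $\xi\sim N(0,\sigma^2)$ to each potential and to all labels at that vertex. Also add independent $N(0,\varepsilon^2)$ noise to each label. The result is a potential tree with priors $\pi_\tau*N(0,\sigma^2)$ and with $g$ replaced by $h=g*N(0,\varepsilon^2)$.

Revealing the added variables restores the original posteriors up to translation. By Lemma A.1(b), smoothing can only increase $\mathbb EJ$. We work on the smoothed tree from now on.

The function $h'^2/h$ has Gaussian decay at $-\infty$ and is $O(y^{\alpha-3})$ at $+\infty$. By scaling and convexity, every mixture $q$ of translates of $h$ satisfies
$$\int q'^2/q\le\int h'^2/h\lesssim\varepsilon^{\alpha-2}. \tag{8}$$

*Step 3: integration by parts at the root.* Consider a root of type $\tau$. Let $\omega$ denote the observed subtree of a child, with law $P$ and posterior $\rho_\omega$. Put $h_\omega=h*\rho_\omega$. Given the root potential $\theta$, the observations form a Poisson process $\Xi$ of pairs $(y,\omega)$ with intensity $\gamma_\tau h_\omega(y-\theta)\,dy\,P(d\omega)$.

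Let $U$ be the compensated integral of $-(h_\omega'/h_\omega)(y-\theta)$. It lies in $L^2$ by (8). Let $F$ be a bounded function of the points with $y\le R$. These points have finite intensity, whose density is differentiable in $\theta$ in the $L^1$ sense. So $\partial_\theta\mathbb E[F\mid\theta]=\mathbb E[FU\mid\theta]$. Gaussian integration by parts in the root variable $\xi$ gives
$$\mathbb E[FU]=\mathbb E[F\xi]/\sigma^2.$$
By density, this holds for every square integrable function of $\Xi$. For $\hat\theta=\mathbb E[\theta\mid\Xi]$, Cauchy–Schwarz yields
$$\mathbb E[\hat\theta U]\le\Big(1+\sigma^{-2}\!\int x^2\pi_\tau(dx)\Big)^{1/2}. \tag{9}$$

Now fix the two independent root posteriors. Write $\langle\cdot\rangle$ for averaging over $(X_r,X_c)\sim\rho_r\otimes\rho_c$, and set
$$X=X_r+X_c,\qquad q(y)=\langle h(y-X)\rangle,\qquad \Delta_\tau(y)=\frac{\langle X_\tau h(y-X)\rangle}{q(y)}-\langle X_\tau\rangle .$$
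By the Mecke formula and Bayes' rule, adding a point $(y,\omega)$ multiplies the root posterior by $h_\omega(y-\cdot)$, up to normalization. So it changes $\hat\theta$ by $\Delta_\tau(y)$, with $\rho_\omega$ in the role of $\rho_{\bar\tau}$.

Let tildes denote an independent copy. Symmetrizing the covariance and applying Cauchy–Schwarz gives
$$q\Delta_\tau^2\le\Big\langle(X_\tau-\tilde X_\tau)^2\Big(\sqrt{h(y-X)}-\sqrt{h(y-\tilde X)}\Big)^2\Big\rangle .$$
Lemma A.1(c) also holds for $h$, by convexity. The fourth moments are finite, so $\mathbb E\int q\Delta_\tau^2<\infty$. Together with (8), this justifies (7) conditionally on $\theta$, and the use of Fubini's theorem. Averaging $\theta$ over its posterior, we obtain
$$\mathbb E[\hat\theta U]=-\gamma_\tau\,\mathbb E\int q'\Delta_\tau .$$
Put $\Delta=\Delta_r+\Delta_c$. Dividing (9) by $\gamma_\tau$ and adding the two types gives
$$-\mathbb E\int q'\Delta\le1+1/\gamma+O_\pi(\sigma^{-2}). \tag{10}$$

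*Step 4: homogeneity.* Translate $\nu=\rho_r*\rho_c$ so that it is centered. Put $\tilde\nu=\nu*N(0,\varepsilon^2)$, so that $q=g*\tilde\nu$, and put $\bar q=H*\tilde\nu$. The identity $xg(x)=\alpha H(x)$ and Gaussian integration by parts give
$$\Delta=y-\alpha\bar q/q+\varepsilon^2q'/q.$$
Since $\bar q'=q$,
$$\int_{-\infty}^R\Big(\frac{\alpha\bar q}{q}-y\Big)q'\,dy=\Big[\bar q-yq+\alpha\bar q\log q\Big]_{-\infty}^R-\alpha\int_{-\infty}^Rq\log q .$$

As $y\to-\infty$, the fourth moment gives $q=O(|y|^{-3})$ and $\bar q=O(|y|^{\alpha-4})$. The Gaussian smoothing gives $\log q=O(y^2)$. Since $\alpha<2$, the bracket vanishes at $-\infty$.

As $R\to\infty$, expand to second order on $|z|\le R/2$ and use the fourth moment elsewhere. Because $\nu$ is centered,
$$q(R)=g(R)(1+O(R^{-2})),\qquad \bar q(R)=H(R)(1+O(R^{-2})).$$
Up to $o(1)$, the bracket at $R$ is therefore
$$H(R)-Rg(R)+\alpha H(R)\log g(R)=\alpha\int_0^Rg\log g .$$
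The same expansion shows that this differs by $o(1)$ from $\alpha\int\!\int_{-\infty}^R(g\log g)(y-z)\,dy\,\tilde\nu(dz)$. Letting $R\to\infty$, and using (8) and Lemma A.1(b), we get
$$-\int q'\Delta=\alpha J(\tilde\nu)-\varepsilon^2\int q'^2/q\ \ge\ \alpha J(\nu)-O(\varepsilon^\alpha).$$
Combine this with (10) and Step 2. Then let $\sigma\to\infty$ and $\varepsilon\to0$. ∎

### A.5. From matrices to trees

**Lemma A.3.** *Let $W_{ij}=G_{ij}+a_i+b_j$ on an $m'\times n'$ rectangle, with $m'/m\to p_1>0$ and $n'/n\to p_1$. Suppose $a,b$ are deterministic and their empirical laws converge in $W_2$ to $\pi_r,\pi_c$. Keep each entry independently with probability $p_2>0$.*

*For fixed $N$, the empirical law of $(a_i,\ N\text{-class of }i)$ converges in probability to the law of the potential and class of a root of type $r$, in the tree with intensities multiplied by $p_1p_2$. The same holds for columns.*

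*Proof.* This is the usual exploration of an inhomogeneous random graph (Bollobás et al., 2007). We have $\mathbb P(W_{ij}\le t)\le H(t-a_i-b_j)/n$. For bounded arguments, the density of $W_{ij}$ is $(1+o(1))g(y-a_i-b_j)/n$. As $\alpha<2$, convergence in $W_2$ makes $H(t-a_i-b_j)$ uniformly integrable over $j$ for bounded $a_i$.

Hence the potentials and labels of the neighbors of a line, along edges with label at most $t$, converge to the stated Poisson process. Explore finitely many generations from two uniformly chosen lines. The number of lines reached and their potentials are tight, so collisions have vanishing probability. The two explorations converge to independent trees. The limiting labels have no atoms, so rounding is harmless. A second moment computation finishes the proof. ∎

### A.6. The limiting posterior

For random laws $\nu,\nu'$, let $\mathcal W(\nu,\nu')$ be the infimum of $(\mathbb EW_2^2)^{1/2}$ over couplings of their centered versions. This is a complete metric on distributions of random centered laws with finite expected variance.

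**Proof of Theorem 3.3.** We use the space $\Theta_0$. Below, $o_\sigma(1)$ denotes a quantity that depends only on $\sigma,\alpha,\gamma$ and vanishes as $\sigma\to\infty$.

*Step 1: reduction.* Let $S=\sum G_{ij}$. The matrix $C=\alpha mnG/S$ has law $\mathbf P_1$ and is independent of $S$. Knowing $(S,T)$ is equivalent to knowing $G+V_0$. Also, $S/(\alpha mns)\to1$ in $L^2$. We may therefore replace $\Pi_n$ by the law of $\mathbb E[G_e\mid G+V_0]-G_e$ given $G+V_0$.

Realize the Gaussian potentials as $Z=\sigma Z^1$. The density of $G$ given $Y$, at a point $x\in G+V_0$, is proportional to
$$\prod f(x_{ij})\cdot\exp\Big(-\tfrac12\big\|Z^1+(G-x)/\sigma\big\|^2\Big)$$
for a fixed Euclidean norm on $V_0$. The second factor is bounded and tends to a positive constant. So at fixed $n$,
$$\mathrm{Law}(G\mid Y)\to\mathrm{Law}(G\mid G+V_0)\quad\text{in total variation as }\sigma\to\infty. \tag{11}$$

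*Step 2: comparison with the tree.* Fix $\sigma\ge1$. Let $\nu_{n,N}$ be the law of $Z_e$ given the $N$-classes of row $m$ and column $n$, computed from $Y_{-e}$. Deleting $e$ changes these classes with probability $O_{\sigma,N}(1/n)$.

By exchangeability and Lemma A.3, the two potentials and their classes converge jointly to those of two independent roots. Let $n\to\infty$ and then $N\to\infty$. The Gaussian moments, martingale convergence and Lemma A.1(a) give
$$\mathcal W(\nu_{n,N},\nu^\sigma)\to0,\qquad \mathbb Em_4(\nu_{n,N})\to\mathbb Em_4(\nu^\sigma)\lesssim1,\qquad \mathbb EJ_s(\nu_{n,N})\to\mathbb EJ(\nu^\sigma).$$
The classes are functions of $Y_{-e}$. Thus Propositions 3.7 and 3.8 give
$$J_*-O(\sigma^{-2})-o(1)\le\mathbb EJ_s(\nu_n^\sigma)\le\mathbb EJ_s(\nu_{n,N})\longrightarrow\mathbb EJ(\nu^\sigma)\le J_*. \tag{12}$$
The moment bound does not depend on $\sigma$. Lemma A.1(b) therefore yields
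$$\limsup_n\mathcal W(\nu_n^\sigma,\nu^\sigma)\le o_\sigma(1).$$

*Step 3: widening the prior.* For $\sigma'>\sigma$, realize the wider model as $Y+Z'$, where $Z'$ is an independent Gaussian element of $V_0$. Revealing $Z'$ turns $\nu_n^{\sigma'}$ into a translate of $\nu_n^\sigma$. Proposition 3.7, (3) and Lemma A.1(b) give
$$\limsup_n\ \sup_{\sigma'>\sigma}\mathcal W(\nu_n^{\sigma'},\nu_n^\sigma)\le o_\sigma(1).$$

Restoring the entry $e$ changes $\nu_n^{\sigma'}$ by an expected KL divergence of $\mathbb EJ_s(\nu_n^{\sigma'})/n=O(1/n)$. By Pinsker's inequality and (3), the change in $\mathcal W$ is $o(1)$, uniformly in $\sigma'$.

Given $Y$, we have $Z_e-\mathbb E[Z_e\mid Y]=\mathbb E[G_e\mid Y]-G_e$. Let $\sigma'\to\infty$ at fixed $n$, using (11) and (3). Together with Step 2, this gives
$$\limsup_n\mathcal W(\Pi_n,\nu^\sigma)\le o_\sigma(1).$$
By the triangle inequality, both $(\Pi_n)$ and $(\nu^\sigma)$ are Cauchy, and they have the same limit $\nu^*$. Convergence in $\mathcal W$ implies convergence of expected variances. By symmetry among the entries, this proves (i) and (ii), apart from $\kappa>0$.

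*Step 4: tails.* Let $z\in V_0$ equal $2x$ on row $m$, equal $-2x$ on row $1$, and vanish elsewhere. By Lemma A.1(c), the Hellinger affinity of the laws of $G$ and $G+z$ is at least
$$(1-O(x^\alpha/n))^{2n}\ge e^{-cx^\alpha/2}$$
for large $n$. The integral of the minimum of their densities is therefore at least $\frac12e^{-cx^\alpha}$.

Let $E$ be the set of matrices on which $|G_e-\mathbb E[G_e\mid G+V_0]|<x$. The matrices $G$ and $G+z$ have the same coset, so they cannot both lie in $E$. Hence
$$\tfrac12e^{-cx^\alpha}\le\mathbb P(G\notin E)+\mathbb P(G+z\in E)\le2\,\mathbb P(G\notin E).$$
The portmanteau theorem gives (iii), and hence $\kappa>0$. ∎

**Proof of Theorem 3.6.** Take $G=sC$ and $X=G_{11}-G_{1n}-G_{m1}$. The logarithm of the missing cross ratio is a fixed multiple of $X+G_e$. The other cross ratios generate the $\sigma$-field $\mathcal C$ of $G_{-e}$ modulo $V$. Hence
$$\mathbb E\,\mathrm{KL}(P^\circ\|P)=\mathbb EJ_s(\mathrm{Law}(X\mid\mathcal C))/n.$$

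In the Gaussian model on $\Theta_1$ we have $Z_e=X+Y_{1n}+Y_{m1}-Y_{11}$. So $\nu_n^\sigma$ is a translate of $\mathrm{Law}(X\mid Y_{-e})$. The argument for (11) shows that this law tends to $\mathrm{Law}(X\mid\mathcal C)$ as $\sigma\to\infty$. By (3) and Lemma A.1(a), the expectations of $J_s$ converge too. Proposition 3.7 now gives the value $(J_*+o(1))/n$, as claimed. ∎

**Proof of Corollary 3.9.** Let $\pi'_\tau=\pi_\tau*N(0,\sigma^2)$. The tree for $\pi'$ arises from the tree for $\pi$ by adding independent variables at the vertices. Therefore
$$\mathbb E\operatorname{Var}(\nu^\pi)\le\mathbb E\operatorname{Var}(\nu^{\pi'}).$$
It arises in the same way from the Gaussian tree. Revealing those added variables turns $\nu^{\pi'}$ into a translate of $\nu^\sigma$. Proposition 3.8 and (12) give
$$\mathbb EJ(\nu^{\pi'})-\mathbb EJ(\nu^\sigma)\lesssim\sigma^{-2},\qquad \mathbb Em_4(\nu^{\pi'})\lesssim1.$$
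By Lemma A.1(b), $\mathcal W(\nu^{\pi'},\nu^\sigma)\to0$ as $\sigma\to\infty$. So $\mathbb E\operatorname{Var}(\nu^{\pi'})\to\kappa$. ∎

### A.7. The algorithm

**Proof of Theorem 4.2.** Order statistics take linear time. Once adjacency lists are built, each of the $N$ events defining a class can be tested in constant time per line. This gives the operation count.

The matrix $G=\zeta sC$ has independent entries with density $f$, and $Y\in G+V$. The exceptional event in step 1 is independent of $C$ and has exponentially small probability. Outside it, $\zeta=1+o(1)$. So it suffices to bound the risk of estimating $G$ when steps 2–4 are always run. All entries of a rectangle have the same risk, so we study the average over one rectangle.

By Proposition 4.1, $W_{ij}=G_{ij}+a_i+b_j$ on $\mathcal R$, where $(a,b)$ is independent of the entries of $G$ in $\mathcal R$. With the normalization $b_n=0$, all $a_i$ and $b_j$ have fourth moments $O_\eta(1)$.

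The error at $(i,j)\in A\times A'$ is $a_i+b_j-\hat z_{AA'}$. Its mean square over $\mathcal R$ equals
$$\mathcal V_n(N)+\sum_{A,A'}\frac{|A||A'|}{|\mathcal R|}\big(\hat z_{AA'}-\bar a_A-\bar b_{A'}\big)^2. \tag{13}$$
Here bars denote class means, and $\mathcal V_n(N)$ is the sum of the average within-class variances of $a$ and $b$.

*The first term.* Put $p=(1-\eta)^2$. By homogeneity of $g$, multiplying both tree intensities by $p$ amounts to multiplying all potentials and labels by $p^{-1/\alpha}$. By Corollary 3.9, the two root variances of such a tree have expected sum at most $p^{-2/\alpha}\kappa$, for every $\pi$. We claim that
$$\inf_N\limsup_n\mathbb E\mathcal V_n(N)\le p^{-2/\alpha}\kappa. \tag{14}$$

Otherwise there are $c>0$ and $n_N\to\infty$ with $\mathbb E\mathcal V_{n_N}(N)\ge p^{-2/\alpha}\kappa+c$. The classes are nested, so the same bound holds for $\mathbb E\mathcal V_{n_N}(N_0)$ whenever $N\ge N_0$.

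The fourth moments make the empirical laws of $a$ and $b$ tight in $W_2$. Pass to a subsequence along which they converge in distribution to a random pair $\pi$. This pair has finite expected fourth moments.

By Skorokhod representation, Lemma A.3 and uniform integrability, $\mathbb E\mathcal V_{n_N}(N_0)$ converges to the expected sum of the root variances given $\pi$ and the $N_0$-classes. As $N_0\to\infty$, martingale convergence shows that this decreases to a value at most $p^{-2/\alpha}\kappa$. This contradiction proves (14).

*The second term.* Let $\Psi(x)=\int\psi(y+x)g(y)\,dy$. Then $\Psi(0)=0$ and $\Psi'(0)=1$. The function $\Psi''$ is bounded, since it vanishes for large $x$ and is $O(|x|^{\alpha-3})$ at $-\infty$. Consequently,
$$n\,\mathbb E\psi_L(G_e+z)=z+O(z^2/L)+O_L\big((1+|z|)^\alpha/s\big),$$
$$n\,\mathbb E\psi_L(G_e+z)^2=O_L(1+|z|).$$

Condition on $a$, $b$, the hold-out indicator matrix $M$, and the entries not held out. This fixes the classes and leaves the held-out entries independent. Let $z_{\max}=1+\max|a_i|+\max|b_j|$, so that $\mathbb Ez_{\max}^2=O_\eta(\sqrt n)$. There are three contributions to the expectation of the second term in (13).

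- The random fluctuations of the held-out entries contribute $O_{\eta,N,L}(\mathbb Ez_{\max}/n)=o(1)$.
- The remainders in $n\,\mathbb E\psi_L(G_e+z)$ contribute $O_\eta(L^{-2})+o(1)$, by Jensen's inequality and the fourth moments.
- Replacing $M_{ij}$ by $\eta$ changes $\sum_{A\times A'}M_{ij}(a_i+b_j)$ by at most $\|M-\mathbb EM\|_{\rm op}\,z_{\max}\sqrt{|A||A'|}$. A matrix of this size with independent, bounded, centered entries has $\mathbb E\|\cdot\|_{\rm op}^2=O(n)$ (Vershynin, 2018, Theorem 4.4.5). Since $M$ is independent of $(a,b)$, the contribution is $O_{\eta,N}(n^{-1/2})$.

Choose $\eta$ with $p^{-2/\alpha}\kappa\le\kappa+\varepsilon/3$. Then choose $N$ so that the first term of (13) is asymptotically at most $\kappa+2\varepsilon/3$, using (14). Finally choose $L$ so that the second term is asymptotically at most $\varepsilon/3$. ∎
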